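# PSPACE-Hardness and Primal-Dual Bounds for Multidimensional Constrained Linear Quadratic Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine the computational complexity of a multidimensional linear stochastic control problem with constant coefficients, dissipative drift, additive noise, quadratic terminal cost, and box control constraint. We prove that approximating its value is PSPACE-complete. It is PSPACE-hard even to within any polynomial factor, with one control, one Brownian motion, and data of polynomial magnitude. Unless PSPACE = MA, neither the primal nor the dual problem always has nearly optimal controls of polynomial description length. In contrast, for most sizes of the box, a randomized quasi-polynomial algorithm closes the duality gap up to a fixed relative error plus an inverse polynomial absolute error.

**Keywords:** linear convex stochastic control, control constraints, dual problem, primal-dual bounds, PSPACE-completeness, interactive proofs, Wiener chaos.

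**AMS MSC2010:** 93E20, 49N10, 49N15, 68Q17

## 1 Introduction

Convexity is often taken as a sign that an optimization problem can be solved. In linear convex (LC) stochastic control it gives a necessary and sufficient maximum principle [7] and a dual problem [5]. If the cost is quadratic and the control is unconstrained, a Riccati equation solves the problem in any dimension, see [26].

With control constraints, comparable solutions are known mainly for problems that are essentially scalar. For example, [14] solves cone constrained linear quadratic (LQ) problems with a scalar state, [19] treats scalar constrained problems by duality, and [4] finds the optimal bounded control when the cost depends on one linear function of the terminal state.

Dela Vega and Zheng [11] develop the duality method for multidimensional LC problems. They observe in [11, Remark 2] that every primal control gives an upper bound for the value and every dual control gives a lower bound, so the problem is approximately solved once the two bounds are close. Computable bounds of this kind are constructed in [25] with quadratic functions and in [2, 17] with polynomial and linear decision rules, see also [3, 18] for recent dual methods. The basic question is whether the bounds can always be brought together with an effort polynomial in the dimension.

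Known complexity results do not answer this question, see [6] for a survey in control. [12] proves PSPACE-hardness of multistage stochastic programs in which the distribution of the noise depends on earlier decisions. [12, 13] prove #P-hardness of two-stage programs at very high accuracy. [10] proves PSPACE-hardness of approximating stochastic problems with discrete decisions. [23] argues that convex multistage problems should be intractable even at moderate accuracy. The recent algorithms in [8, 27] have a cost exponential in a power of the inverse accuracy.

The main contribution of this paper is to show that the answer is negative, under a standard complexity assumption, already for the problem

$$
\text{Minimize } E|HX(1)|^2 \quad\text{subject to}\quad dX=(AX+Bu)\,dt+\Sigma\,dW,\quad |u|\le 1,
$$

where $u$ and $W$ are scalar, all matrices are constant, and $A$ is skew-symmetric. For inputs of size $s$, it is PSPACE-hard to decide whether the value is at most $2^{-s^c}$ or at least $1$. No oracle, random coefficient, nonsmooth cost, instability, or large number is involved. Unless PSPACE = MA, good primal and dual controls are not only hard to find but may have no short description. To the best of our knowledge, such results were not known for constrained LQ control.

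We also identify the source of the difficulty. For the same class of problems, polynomials of logarithmic degree in the noise give primal and dual bounds that are accurate up to a fixed relative change in the constraint level. As a result, the gap can be closed approximately in quasi-polynomial time for most levels.

The hardness proof starts from the interactive proof of Shamir [22] in the form given by Shen [24]. Verifiers with small memory are studied in [9], the use of interactive proofs for stochastic optimization is due to [10], and the description of strategies by linear flow equations goes back to [20]. The new steps are to make linear equations enforce the reading of Gaussian signs, and to realize the resulting system with constant coefficients and one control. The positive result uses noise smoothing followed by truncation, as in [16], with a modified smoothing operator that fixes the first Wiener chaos.

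The rest of the paper proceeds as follows. Section 2 gives the model, its dual, and a time discretization. Section 3 proves the hardness results (Theorems 1 and 2). Section 4 constructs the primal-dual bounds (Theorems 3 and 4). Section 5 applies the reduction to other standard models. Section 6 concludes. The Appendix proves Proposition 1.

## 2 Primal and Dual Problems

Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$ with augmented natural filtration $\{\mathcal F_t\}$. Denote by $|\cdot|$ the Euclidean or Frobenius norm, by $|\cdot|_1$ the sum of absolute values, and by $\|\cdot\|$ the $L^2$ norm of a random vector or a process. The letters $C,c$ denote positive absolute constants that may change from line to line.

For $\rho>0$, let $\mathcal A_\rho$ be the set of progressively measurable processes with values in $K_\rho:=[-\rho,\rho]^m$. The state process satisfies

$$
dX=(AX+Bu)\,dt+\Sigma\,dW,\qquad X(0)=x_0\in\mathbb R^n, \tag{1}
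$$

and, for a matrix $H\in\mathbb R^{p\times n}$, the primal problem is

$$
V(\rho):=\inf_{u\in\mathcal A_\rho}J(u),\qquad J(u):=E|HX(1)|^2. \tag{2}
$$

We write $V:=V(1)$. The following assumption is in force throughout.

**Assumption 1.** *The entries of $A,B,\Sigma,H,x_0$ are rational, and $A+A^\top$ is negative semidefinite.*

The *size* $s\ge2$ of an instance is the bit length of these data plus the largest absolute value of their entries. Large coefficients therefore count as a long input.

We have

$$
Z^u:=HX(1)=z+\int_0^1 b(t)u(t)\,dt+\int_0^1\sigma(t)\,dW(t),
$$

where $z=He^Ax_0$, $b(t)=He^{(1-t)A}B$ and $\sigma(t)=He^{(1-t)A}\Sigma$. By Assumption 1, these coefficients and their Lipschitz constants are bounded by $s^C$.

A *dual control* is a pair $(y,\beta)$, where $y\in\mathbb R^p$ and $\beta$ is a square integrable progressively measurable $\mathbb R^{p\times d}$-valued process. We identify it with the terminal value $\eta$ of the martingale $\eta(t)=y+\int_0^t\beta\,dW$. Define

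$$
\Psi_\rho(\eta):=2E[\eta^\top Z^0]-E|\eta|^2-2\rho E\int_0^1|b(t)^\top\eta(t)|_1\,dt .
$$

Taking expectations in $|Z^u|^2\ge2\eta^\top Z^u-|\eta|^2$ gives

$$
\Psi_\rho(\eta)\le V(\rho)\le J(u),\qquad u\in\mathcal A_\rho. \tag{3}
$$

**Remark 1.** *After adding a state coordinate identically equal to one, (1) is a special case of the state equation in [11]. Up to sign, maximizing $\Psi_\rho$ is the dual problem of [11], with dual state $Y(t)=-2e^{(1-t)A^\top}H^\top\eta(t)$.*

We next discretize time. For $N\ge1$ and $0\le j<N$, put $b_j=b(j/N)$, $\sigma_j=\sigma(j/N)$ and $\xi_j=\sqrt N\,(W(\frac{j+1}N)-W(\frac jN))$. Let $E_j$ be conditional expectation given $\xi_0,\dots,\xi_{j-1}$. A *step control* is equal on the $j$th interval to a function $u_j$ of these variables. Define

$$
Z_N^u:=z+\frac1N\sum_j b_ju_j+\frac1{\sqrt N}\sum_j\sigma_j\xi_j,
$$

$$
\Psi_{N,\rho}(\eta):=2E[\eta^\top Z_N^0]-E|\eta|^2-\frac{2\rho}N\sum_jE|b_j^\top E_j\eta|_1 .
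$$

Let $V_N(\rho)$ be the infimum of $\|Z_N^u\|^2$ over $K_\rho$-valued step controls.

**Lemma 1.** *Let $\rho\le6$. For every $K_\rho$-valued step control $u$ and every square integrable function $\eta$ of $\xi=(\xi_0,\dots,\xi_{N-1})$,*

$$
\big|J(u)-\|Z_N^u\|^2\big|+|V(\rho)-V_N(\rho)|\le\frac{s^C}{\sqrt N},\qquad |\Psi_\rho(\eta)-\Psi_{N,\rho}(\eta)|\le\frac{s^C\|\eta\|}{\sqrt N}.
$$

*Moreover, $V_N(\rho)$ is attained at some $u^*$, and $\eta^*=Z_N^{u^*}$ satisfies $\Psi_{N,\rho}(\eta^*)=V_N(\rho)$.*

*Proof.* Replacing $b,\sigma$ by their left endpoint values changes $Z^u$ by at most $s^C/N$ in $L^2$, for any $u\in\mathcal A_\rho$. This proves the estimate for $J(u)$ and the upper bound on $V(\rho)-V_N(\rho)$.

Given $u\in\mathcal A_\rho$, let $U_j$ be its average on the $j$th interval and put $\bar u_j=E[U_j|\mathcal F_{j/N}]$. The terms $b_j(U_j-\bar u_j)/N$ are orthogonal, so their sum has norm at most $s^C/\sqrt N$. The step control $v_j=E_j\bar u_j$ is $K_\rho$-valued and satisfies $Z_N^v=E[Z_N^{\bar u}|\xi]$. Jensen's inequality gives the upper bound on $V_N(\rho)-V(\rho)$.

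The dual estimate follows from the Lipschitz bounds and the martingale inequality

$$
\int_0^1\|\eta(t)-E_{\lfloor Nt\rfloor}\eta\|^2dt\le\|\eta\|^2/N.
$$

A minimizer $u^*$ exists by weak compactness. By the first order condition, it also minimizes $u\mapsto E[(\eta^*)^\top Z_N^u]$. Hence

$$
\|\eta^*\|^2=E[(\eta^*)^\top Z_N^0]-\frac\rho N\sum_jE|b_j^\top E_j\eta^*|_1,
$$

which proves the last assertion. $\square$

## 3 Hardness of Primal and Dual Problems

We recall some facts from [1]. PSPACE is the class of problems solvable with polynomial memory. It contains NP and is closed under complement, and deciding the truth of a quantified Boolean formula is complete for it. MA is the class of problems whose positive instances have polynomial length proofs that can be checked in randomized polynomial time. The equality PSPACE = MA would collapse the polynomial hierarchy.

**Theorem 1.** *Let Assumption 1 hold.*

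*(a) The value $V$ can be computed to within $\epsilon$ in space polynomial in $s$ and $1/\epsilon$.*

*(b) There is $c>0$ such that it is PSPACE-hard to distinguish*

$$
V\le2^{-s^c}\qquad\text{from}\qquad V\ge1 .
$$

*This holds with $m=d=1$, with $A$ skew-symmetric, and with $A,B,\Sigma,x_0$ depending only on $n$.*

In particular, distinguishing $V\le1/3$ from $V\ge2/3$ is PSPACE-complete.

The proof rests on a statement about linear equations whose unknowns are chosen sequentially. Let $\{1,\dots,M\}=\mathcal D\cup\mathcal N$ be a partition into decision and noise indices. We call a square integrable random vector $\omega=(\omega_1,\dots,\omega_M)$ *admissible* if it is adapted to some filtration $(\mathcal G_l)_{l=0}^M$, $\omega_l\ge0$ for $l\in\mathcal D$, and $\omega_l$ is standard normal and independent of $\mathcal G_{l-1}$ for $l\in\mathcal N$.

**Proposition 1.** *From a quantified Boolean formula one can compute in polynomial time integers $k,M,p,\Lambda$, a partition $\mathcal D\cup\mathcal N$, and a rational affine map $\mathcal R:\mathbb R^M\to\mathbb R^p$ with the following properties. The integer $k$ exceeds the length of the formula and any constant prescribed in advance. The numbers $M,p,\Lambda$ and the absolute values of the coefficients of $\mathcal R$ are at most $k^C$. Furthermore:*

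*(a) If the formula is false, then $\|\mathcal R(\omega)\|\ge2$ for every admissible $\omega$.*

*(b) If the formula is true, then each decision coordinate can be chosen as a $[0,\Lambda]$-valued Borel function of the earlier noise coordinates so that $\|\mathcal R(\omega)\|\le k^Ce^{-ck^2}$.*

*Proof.* See Appendix. $\square$

**Remark 2.** *Minimizing $\|\mathcal R(\omega)\|^2$ is a convex multistage program with independent Gaussian data that are unaffected by the decisions. Proposition 1 shows that such programs are PSPACE-hard at moderate accuracy, which supports the view expressed in [23].*

*Proof of Theorem 1.* We first prove (b). The idea is to give each coordinate of $\omega$ its own time interval, and to recover all coordinates from a family of oscillators at time one.

Take the data of Proposition 1 and put $q=M^2k^2$. Let $A_0$ be the block diagonal matrix with one scalar block $0$ and the blocks

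$$
\begin{pmatrix}0&-h\\h&0\end{pmatrix},\qquad h=1,\dots,q.
$$

For $e=(1,1,0,\dots,1,0)^\top\in\mathbb R^{2q+1}$ we have

$$
e^{tA_0}e=(1,\cos t,\sin t,\dots,\cos qt,\sin qt)^\top.
$$

Set $n=4q+3$ and

$$
A=\operatorname{diag}(0,A_0,A_0),\qquad B=\begin{pmatrix}0\\e\\0\end{pmatrix},\qquad \Sigma=\begin{pmatrix}0\\0\\e\end{pmatrix},\qquad x_0=\begin{pmatrix}1\\0\\0\end{pmatrix}. \tag{4}
$$

The coordinates of $X(1)$ are the constant one and the integrals of $1$, $\cos h(1-t)$ and $\sin h(1-t)$, $1\le h\le q$, against $u\,dt$ and against $dW$.

Let $I_l=[\frac{l-1}M,\frac lM]$ have midpoint $t_l$, and define

$$
\varphi_l(t):=\cos^{2q}\frac{t-t_l}2=\Big(\frac{1+\cos(t-t_l)}2\Big)^q .
$$This is a trigonometric polynomial of degree $q$ in $1-t$, with coefficients bounded by $2$. Since $\cos x\le e^{-x^2/2}$ for $|x|\le1/2$,

$$
0\le\varphi_l(t)\le e^{-k^2/16},\qquad t\in[0,1]\setminus I_l. \tag{5}
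$$

The numbers $a_1=\int_{I_l}\varphi_l\,dt$ and $a_2=(\int_{I_l}\varphi_l^2dt)^{1/2}$ do not depend on $l$. Both are at least $k^{-C}$, because $\varphi_l\ge1/2$ for $|t-t_l|\le1/(2\sqrt q)$.

For $u\in\mathcal A_1$ define

$$
\omega_l:=\frac\Lambda2\Big(1+\frac1{a_1}\int_{I_l}\varphi_lu\,dt\Big),\ \ l\in\mathcal D,\qquad \omega_l:=\frac1{a_2}\int_{I_l}\varphi_l\,dW,\ \ l\in\mathcal N. \tag{6}
$$

Then $\omega$ is admissible with $\mathcal G_l=\mathcal F_{l/M}$. Conversely, the decisions in Proposition 1(b) are produced by the control in $\mathcal A_1$ that equals $2\omega_l/\Lambda-1$ on $I_l$ for $l\in\mathcal D$, and zero elsewhere.

Let $\tilde\omega$ be given by (6) with all integrals extended to $[0,1]$. By the description of $X(1)$, we have $\mathcal R(\tilde\omega)=H_*X(1)$ for a real matrix $H_*$ with entries bounded by $k^C$. These entries are explicit expressions in binomial coefficients, square roots, and sines and cosines of rational numbers. We can therefore compute in polynomial time a rational matrix $H$ within $2^{-k^2}$ of $H_*$. Using (5), the Cauchy–Schwarz inequality and the Itô isometry, we obtain

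$$
\|HX(1)-\mathcal R(\omega)\|\le k^Ce^{-ck^2}(1+\|u\|). \tag{7}
$$

For $k$ larger than an absolute constant, Proposition 1 and (7) give $V\ge1$ for a false formula and $V\le2^{-k}$ for a true one. Since $s\le k^C$, this proves (b).

We now prove (a). By Lemma 1 it suffices to approximate $V_N(1)$ for some $N$ polynomial in $s/\epsilon$.

Divide the real line into $Q$ intervals of equal Gaussian measure, and replace each coordinate of each $\xi_j$ by the Gaussian median of its interval. The mean square error per coordinate is $O(Q^{-1}\log Q)$. After this replacement, Jensen's inequality allows us to restrict $u_j$ to be a function of the earlier interval labels. Round the controls to multiples of $1/Q$. Approximate the medians and the coefficients of $Z_N^u$ by dyadic rationals with error at most $1/Q$. For a suitable $Q$ polynomial in $s/\epsilon$, these changes alter the value by at most $\epsilon/2$.

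The resulting value is an alternation of $N$ finite minimizations and $N$ finite uniform averages. Evaluate it depth first. Each level stores one counter and one rational number of polynomial length, so the space used is polynomial. $\square$

Theorem 1 leaves open the possibility that good controls are hard to find but easy to write down. We next address this.

Let $\Phi$ be the standard normal distribution function. We say that a process has *description length at most $\ell$* if it is constant on $N\le\ell$ equal intervals, its entries are bounded by $\ell$, and its value on each interval is output in binary by a Boolean circuit with at most $\ell$ gates. The circuit reads the first $\ell$ binary digits of $\Phi$ applied to the coordinates of the earlier $\xi_j$. For a dual control $(y,\beta)$ we impose this condition on $\beta$ and on the constant $y$.

**Theorem 2.** *Suppose PSPACE $\ne$ MA, and let $P$ be any polynomial with positive coefficients. Among the instances of Theorem 1(b):*

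*(a) infinitely many have $V\le2^{-s^c}$, while every $u\in\mathcal A_1$ of description length at most $P(s)$ has $J(u)>1/2$;*

*(b) infinitely many have $V\ge1$, while every dual control of description length at most $P(s)$ has $\Psi_1(\eta)<1/P(s)$.*

*Proof.* From a description of length at most $\ell$, we can estimate $J(u)$ or $\Psi_1(\eta)$ to within $\epsilon$ in randomized time polynomial in $s\ell/\epsilon$. Indeed, refine the time grid and freeze $b(t),\sigma(t),\eta(t)$ at the left endpoints. With $N'$ steps the error is at most $(s\ell)^C/\sqrt{N'}$. Sample the original increments by inverting $\Phi$, which also supplies the inputs of the circuits, and sample the finer increments from Brownian bridges. Polynomially many digits suffice. The random variables to be averaged have second moments at most $(s\ell)^C$, so Chebyshev's inequality applies. We clip the outputs of the circuits to their permitted ranges, so every description defines an admissible control.

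Suppose (a) fails. Then, with finitely many exceptions, the instance built from a true formula has a short control with $J(u)\le1/2$. For a false formula every control has $J(u)\ge1$. The description is thus a proof of truth that can be checked in randomized polynomial time. Hence PSPACE = MA, a contradiction.

Suppose (b) fails. Then, with finitely many exceptions, a false formula has a short dual control with $\Psi_1(\eta)\ge1/P(s)$. For a sufficiently long true formula, (3) gives $\Psi_1(\eta)\le2^{-k}\le1/(2P(s))$ for every dual control. Thus the set of false formulas belongs to MA. This set is also PSPACE-complete, which gives the same contradiction. $\square$

**Remark 3.** *The proof applies to any way of describing controls for which the objective can be estimated in randomized polynomial time. In case (a) the zero dual control is optimal up to $2^{-s^c}$. Under the hypothesis of Theorem 2, a trivial nearly optimal dual control can therefore coexist with the absence of any short nearly optimal primal control.*

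## 4 Polynomial Controls and Primal-Dual Bounds

In this section $m$ and $d$ are arbitrary. An *operation* is an elementary real arithmetic operation, a comparison, or the drawing of a Gaussian sample.

**Theorem 3.** *Let Assumption 1 hold, $\rho\in[1,2]$ and $\delta,\epsilon\in(0,1)$. There is a randomized algorithm which uses at most*

$$
\exp\big(C\delta^{-1}\log^2(s/\epsilon)\big)
$$

*operations and returns $\hat u\in\mathcal A_\rho$ and a dual control $\hat\eta$ such that, with probability at least $2/3$,*

$$
V(\rho e^{\delta})-\epsilon\le\Psi_\rho(\hat\eta)\le V(\rho)\le J(\hat u)\le V(\rho e^{-\delta})+\epsilon. \tag{8}
$$

*Here $\hat\eta$ is a polynomial of degree at most $C\delta^{-1}\log(s/\epsilon)$ in at most $(s/\epsilon)^C$ Brownian increments. Each value of the step control $\hat u$ is the projection of such a polynomial onto $K_\rho$.*

*Proof.* Choose an integer $N$ of order a sufficiently large absolute power of $s/\epsilon$. By Lemma 1, it is enough to prove the outer inequalities for the discrete problem with error $s^C/\sqrt N$ and with $\|\hat\eta\|\le s^C$.

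Put $r=2/(1+e^\delta)\le e^{-\delta/2}$. For an independent copy $\xi'$ of $\xi$, define

$$
(P_rf)(\xi):=E\big[f(r\xi+\sqrt{1-r^2}\,\xi')\,\big|\,\xi\big],\qquad Tf:=\frac{P_rf-(1-r)Ef}{r}.
$$

The operator $P_r$ is a contraction in $L^1$ and $L^\infty$, and it multiplies the Hermite component of degree $i$ by $r^i$, see [15]. Consequently $T$ has norm at most $(2-r)/r=e^\delta$ in $L^1$ and $L^\infty$. It fixes constants and multiplies the component of degree $i\ge1$ by $r^{i-1}$. In particular, $T$ fixes all affine functions and is a self-adjoint contraction in $L^2$.

Let $\kappa=\lceil2\delta^{-1}\log N\rceil$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $\kappa$. Both $T$ and $\Pi$ commute with every $E_j$, and

$$
\|Tf-\Pi Tf\|\le r^\kappa\|f\|\le\|f\|/N. \tag{9}
$$

We first treat the primal problem. Write $[v]$ for the pointwise projection of $v$ onto $K_\rho$. On step controls that are polynomials of degree at most $\kappa$ with $\|v\|\le2\sqrt m$, consider the convex function

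$$
F(v):=\|Z_N^v\|^2+N\|v-[v]\|^2 .
$$

Let $u^*$ attain $V_N(\rho e^{-\delta})$ and put $v^*=\Pi Tu^*$. Since $Z_N^0$ is affine in $\xi$, we have $Z_N^{v^*}=\Pi TZ_N^{u^*}$. The control $Tu^*$ takes values in $K_\rho$, so (9) yields

$$
F(v^*)\le V_N(\rho e^{-\delta})+4m/N.
$$

Suppose $\hat v$ minimizes $F$ to within $1/N$. Then $F(\hat v)\le s^C$, and hence $\|\hat v-[\hat v]\|\le s^C/\sqrt N$. The control $\hat u=[\hat v]$ therefore satisfies

$$
\|Z_N^{\hat u}\|^2\le V_N(\rho e^{-\delta})+s^C/\sqrt N.
$$

For the dual problem, take $\eta^*$ from Lemma 1 at level $\rho e^\delta$. Then $\|\eta^*\|\le\|Z_N^0\|\le s^C$. The properties of $T$ give

$$
E[(T\eta^*)^\top Z_N^0]=E[(\eta^*)^\top Z_N^0],\qquad \|T\eta^*\|\le\|\eta^*\|,
$$

$$
E|b_j^\top E_jT\eta^*|_1\le e^\delta E|b_j^\top E_j\eta^*|_1.
$$

It follows that $\Psi_{N,\rho}(T\eta^*)\ge V_N(\rho e^\delta)$. Applying $\Pi$ leaves the first term of $\Psi_{N,\rho}$ unchanged and does not decrease the second. By (9), it changes the third by at most $s^C/N$.

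Suppose $\hat\eta$ maximizes $\Psi_{N,\rho}$ to within $1/N$ among polynomials of degree at most $\kappa$ and norm at most $\|Z_N^0\|$. Comparing with $\Pi T\eta^*$ gives

$$
\Psi_{N,\rho}(\hat\eta)\ge V_N(\rho e^\delta)-s^C/N.
$$

It remains to compute $\hat v$ and $\hat\eta$. The orthonormal Hermite basis up to degree $\kappa$ has at most $(Nd+1)^\kappa$ elements, and $E_j$ simply deletes those involving $\xi_j,\dots,\xi_{N-1}$. In this basis both tasks are convex stochastic programs over Euclidean balls of radius at most $s^C$.

One sample of $\xi$ gives an unbiased subgradient. Its second moment is at most $(s/\epsilon)^{C\kappa}$, by the hypercontractive inequality $E f^4\le9^\kappa(Ef^2)^2$ for polynomials of degree at most $\kappa$, see [15]. On a ball of radius $R$, with second moments bounded by $G^2$, the averaged projected stochastic subgradient method has expected error at most $CRG/\sqrt t$ after $t$ steps, see [21]. By Markov's inequality, both tasks are solved with probability at least $2/3$ in $(s/\epsilon)^{C\kappa}$ operations. $\square$

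For most constraint levels, the two outer values in (8) are close.

**Theorem 4.** *Let Assumption 1 hold and $\theta,\epsilon\in(0,1)$. For each instance there is a set $\mathcal B\subset[1,2]$ of Lebesgue measure at most $\theta$ with the following property. For every $\rho\in[1,2]\setminus\mathcal B$, the algorithm of Theorem 3, with a suitable $\delta$, uses at most $\exp(C\theta^{-2}\log^3(s/\epsilon))$ operations and gives, with probability at least $2/3$,*

$$
J(\hat u)-\Psi_\rho(\hat\eta)\le\theta V(\rho)+3\epsilon .
$$

*Proof.* The function $f(x)=\log(V(e^x)+\epsilon)$ is nonincreasing. Since $0\le V(\rho)\le J(0)\le s^C$, its total variation is at most $\Delta:=C\log(s/\epsilon)\ge1$. Hence

$$
\int_{\mathbb R}\big(f(x-\delta)-f(x+\delta)\big)\,dx\le2\delta\Delta .
$$

Take $\delta=\theta^2/(8\Delta)$. Since $\log(1+\theta)\ge\theta/2$, the integrand exceeds $\log(1+\theta)$ on a set of measure at most $\theta/2$. The corresponding set $\mathcal B$ of levels $\rho=e^x\in[1,2]$ has measure at most $\theta$. Outside $\mathcal B$,

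$$
V(\rho e^{-\delta})-V(\rho e^\delta)\le\theta\big(V(\rho e^\delta)+\epsilon\big)\le\theta V(\rho)+\epsilon.
$$

Now apply (8). $\square$

**Remark 4.** *The margin $\delta$ in Theorem 3 is essential. Rescaling controls shows that $\sqrt{V(\rho)}$ is Lipschitz in $\rho$ with constant $s^C$. The instances with $V\ge1$ thus have $V(e^\delta)\ge1/2$ for $\delta=s^{-C}$. For this $\delta$, Theorem 1 shows that it is PSPACE-hard to find a number between $V(e^\delta)-1/8$ and $V(1)+1/8$.*

## 5 Examples

In this section we show that hardness persists under other common hypotheses. All examples use the matrices (4). The first coordinate of $X$ is one, so the noise term can be written as $C_1X\,dW$, where $C_1=\Sigma x_0^\top$.

### 5.1 Positive definite weights and bounded control

Fix an integer $a\ge2$, put $\Gamma=n^a$, and consider

$$
J_\Gamma(u):=E\Big[\int_0^1(|X|^2+u^2)\,dt+|X(1)|^2+\Gamma|HX(1)|^2\Big]. \tag{10}
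$$

All weights are positive definite and of polynomial magnitude. For $|u|\le1$ we have $E|X(t)|^2\le1+2(q+1)\le n$. For large $k$, the value is therefore at most $2n+2$ for a true formula and at least $n^a$ for a false one. It is PSPACE-hard to approximate this value to within any fixed power of $n$.

### 5.2 Cone constraint

Keep the cost (10), but allow all square integrable controls $u\ge0$. This is the multidimensional version of the problem in [14], with constant coefficients.

Replace the first formula in (6) by $\omega_l=\Lambda a_1^{-1}\int_{I_l}\varphi_lu\,dt$ and define $H$ accordingly. Then $\omega$ is admissible and (7) still holds.

For a true formula the required control takes values in $[0,1]$, so the value is at most $2n+2$. For a false formula, suppose $J_\Gamma(u)<\Gamma$. Then $\|u\|^2<\Gamma$, so (7) and Proposition 1(a) give $\|HX(1)\|\ge1$ for large $k$. This implies $J_\Gamma(u)\ge\Gamma$, a contradiction. The conclusion of Section 5.1 thus holds with one nonnegative control.

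### 5.3 Full rank control in the diffusion

[11, Assumption 3] requires the control coefficient in the diffusion to have rank $n$ and a bounded pseudoinverse. Consider the cost (2) and

$$
dX=(AX+Bu)\,dt+(C_1X+\gamma\tilde u)\,dW,\qquad (u,\tilde u)\in[-1,1]^{n+1}.
$$

This coefficient is now $(0,\gamma I_n)$, which has rank $n$.

The new control changes the first state coordinate by at most $\gamma$ in $L^2$. Since $e^{tA}$ is orthogonal, it changes $X(1)$ by at most $\gamma(|\Sigma|+\sqrt n)$. Choose $\gamma=k^{-C}$ so that $HX(1)$ changes by at most $1/2$. The value is then at least $1/4$ for a false formula. Taking $\tilde u=0$ shows that it is at most $2^{-k}$ for a true one. The problem therefore remains PSPACE-hard under the rank condition, with a pseudoinverse of polynomial norm.

## 6 Conclusions

We have proved that one bounded control makes a constant coefficient LQ stochastic control problem PSPACE-hard to approximate. Unless PSPACE = MA, the duality gap cannot always be closed by controls of polynomial description length. For dissipative drift, additive noise and quadratic terminal cost, we have also closed the gap approximately in quasi-polynomial time at most levels of a box constraint.

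The hardness results concern the worst case, and we have not tried to reduce the large polynomial exponents in the construction. It remains open whether Theorem 4 holds with polynomial cost, and whether it extends to multiplicative noise, for which different Hermite degrees are coupled.

## Appendix: Proof of Proposition 1

*Step 1: a game with few states.* We consider games with $k$ rounds whose states and actions lie in $\{1,\dots,k\}$. A game has an initial state $v_0$, a winning state $v_*$, transition maps $\tau_j$, and fixed indices $i(j)\le j$.

In round $j$ the player, who has seen the coins $c_1,\dots,c_{j-1}$, chooses an action $a$. A fair coin $c_j\in\{0,1\}$ is then tossed, and the state moves from $v$ to $\tau_j(v,a,c_{i(j)})$. Thus an old coin may be read again. The optimal winning probabilities satisfy

$$
w_k(v)=1_{\{v=v_*\}},\qquad w_{j-1}(v)=\max_aE\big[w_j(\tau_j(v,a,c_{i(j)}))\,\big|\,c_1,\dots,c_{j-1}\big], \tag{11}
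$$

where $w_j(v)\in[0,1]$ depends on $c_1,\dots,c_j$.

We claim that a quantified Boolean formula can be converted in polynomial time into such a game, which can be won for every coin sequence if the formula is true, and has $w_0(v_0)\le1/2$ otherwise. We recall the protocol of [22, 24] in order to check the number of states.

We may assume that the quantifier-free part is a conjunction of clauses with at most three literals. We may also assume that each variable occurs at most five times. To arrange this, replace the occurrences of a variable by new variables, quantified existentially after all the others, and link them to the original variable by a chain of equivalences.

Over a finite field $\mathbb K$, read a negated variable $x$ as $1-x$ and put

$$
f_0=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\lambda\text{ of the clause}}(1-\lambda)\Big).
$$

Define the operators

$$
\forall_xf=f|_{x=0}\,f|_{x=1},\qquad \exists_xf=1-(1-f|_{x=0})(1-f|_{x=1}),
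$$

$$
\mathrm L_xf=(1-x)f|_{x=0}+xf|_{x=1}.
$$

Apply $\mathrm L_x$ for each free variable, then apply the innermost remaining quantifier, and repeat. This gives polynomials $f_0,\dots,f_t$, where $t$ is at most quadratic in the number of variables. Each has degree at most five in each variable, and the constant $f_t$ is the truth value of the formula. Choose $|\mathbb K|$ to be a power of two between $10t$ and $20t$.

A referee maintains values for the free variables of $f_i$ and a claim about the value of $f_i$ at that point. The initial claim is $f_t=1$. Suppose $f_i=\mathrm O_xf_{i-1}$, where $\mathrm O_x$ is one of the three operators. The player supplies a polynomial $g(x)$ of degree at most five, which is supposed to be $f_{i-1}$ with its other variables fixed at their current values. The referee checks that $\mathrm O_xg$ agrees with the claim, using the current value of $x$ if $\mathrm O=\mathrm L$. He then draws a new uniform value $x'\in\mathbb K$ for $x$ and takes $g(x')$ as the next claim. At the end he evaluates $f_0$ directly. The player wins if all checks succeed.

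For a true formula the correct polynomials always win. If a claim is false and the check succeeds, then $g$ differs from the correct polynomial, so the next claim is true with probability at most $5/|\mathbb K|$. A false formula is therefore accepted with probability at most $5t/|\mathbb K|\le1/2$.

The current value of each variable is a block of coins at positions known in advance. The referee can read it again when needed, so he does not have to store it. He evaluates $f_0$ one clause at a time. He therefore needs only a bounded number of field elements and a rejection flag. There are polynomially many states, actions and rounds, and the transition tables can be computed in polynomial time. Merging the accepting states and padding gives a game of the required form, with $k$ as large as stated in the proposition.

*Step 2: the linear equations.* Let $\zeta_1,\dots,\zeta_k$ be independent standard normal variables, and put $c_j=1_{\{\zeta_j>0\}}$ and $R=8k$. Introduce nonnegative variables

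$$
\pi_j(v,a),\qquad\pi_j^0(v,a),\qquad\pi_j^1(v,a),\qquad e_j^+,\qquad e_j^-.
$$

Write $\mu_j(v)=\sum_a\pi_{j+1}(v,a)$ for $0\le j<k$, and $\mu_k(v)=1_{\{v=v_*\}}$. For $1\le j\le k$ and all states and actions, impose

$$
\pi_j^0(v,a)+\pi_j^1(v,a)=\pi_j(v,a),\qquad\sum_{v,a}\pi_j(v,a)=1, \tag{12}
$$

$$
\mu_0(v)=1_{\{v=v_0\}},\qquad\mu_j(v')=\sum_{v,a,h:\ \tau_j(v,a,h)=v'}\pi_j^h(v,a), \tag{13}
$$

$$
e_j^+-e_j^-+\sum_{v,a}\big(\pi_j^1(v,a)-\pi_j^0(v,a)\big)=R\zeta_{i(j)}. \tag{14}
$$

These equations describe a unit mass flowing through the game. They do not yet force it to follow the coins. We enforce this by one budget shared among many copies.

Take $L=k^6$ copies of (12)–(14), with separate variables and independent Gaussian data. Put $\theta_0=k(R\sqrt{2/\pi}-1)$ and compute a rational $\theta_1\in[\theta_0+1/4,\theta_0+1/2]$. With one more nonnegative variable $e_0$, impose

$$
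\frac1L\sum_{\text{copies}}\sum_{j=1}^k(e_j^++e_j^-)+e_0=\theta_1. \tag{15}
$$

To form $\omega$, list $\pi_1,\zeta_1,\dots,\pi_k,\zeta_k$ for each copy in turn, and put all remaining variables at the end. Let $p$ be the number of equations, let $\mathcal R_0(\omega)$ be the vector of their residuals, and set

$$
\mathcal R=12p\,\mathcal R_0,\qquad\Lambda=LkR.
$$

These data have the required size.

*Step 3: a false formula.* Let $\omega$ be admissible and fix one copy. Denote by $\varrho$ the expected sum of the absolute residuals of (12)–(14) in this copy. Let

$$
o_j:=\sum_{v,a}\pi_j^{1-c_{i(j)}}(v,a)
$$

be the mass sent against the coin in round $j$, and put $S_j=E\sum_v\mu_j(v)w_j(v)$.

Let $\varrho_j$ be the expected sum of the absolute residuals in (12) and (13) with index $j$, where $j=0$ refers to the initial condition. Since $0\le w_j\le1$ and all decision variables are nonnegative,

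$$
S_j\le E\sum_{v,a}\pi_j(v,a)\,w_j(\tau_j(v,a,c_{i(j)}))+Eo_j+\varrho_j.
$$

The coin $c_j$ is independent of $(\pi_j,c_1,\dots,c_{j-1})$. By (11), the first term on the right is at most $S_{j-1}$. Moreover $S_k=1$ and $S_0\le1/2+\varrho_0$. Summing over $j$ gives

$$
\sum_jEo_j\ge\frac12-\varrho. \tag{16}
$$

Now multiply (14) by $2c_{i(j)}-1$. Its right side becomes $R|\zeta_{i(j)}|$. The sum on its left side becomes $\sum_{v,a}(\pi_j^0+\pi_j^1)-2o_j$, and the remaining term is at most $e_j^++e_j^-$. Using (12) and then (16), we obtain

$$
E\sum_j(e_j^++e_j^-)\ge\theta_0+2\sum_jEo_j-\varrho\ge\theta_0+1-3\varrho.
$$

Average this inequality over the copies and use (15). Since $e_0\ge0$ and $\theta_1\le\theta_0+1/2$, we get $3E|\mathcal R_0(\omega)|_1\ge1/2$. Thus $\|\mathcal R_0(\omega)\|\ge1/(6\sqrt p)$, which proves (a).

*Step 4: a true formula.* In each copy follow a strategy that always wins. Let $\pi_j$ be the unit mass at its current state and action, which is a function of $\zeta_1,\dots,\zeta_{j-1}$. Put $\pi_j^{c_{i(j)}}=\pi_j$ and $\pi_j^{1-c_{i(j)}}=0$. Then (12) and (13) hold.

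Equation (14) is solved by taking $e_j^\pm$ to be the positive and negative parts of $R\zeta_{i(j)}-(2c_{i(j)}-1)$. With this choice the first term of (15) is

$$
G:=\frac1L\sum_{\text{copies}}\sum_j\big|R|\zeta_{i(j)}|-1\big|.
$$

The standard normal density is less than $1/2$, so

$$
EG=\theta_0+2kE(1-R|\zeta_1|)^+\le\theta_0+\frac kR=\theta_0+\frac18.
$$

As a function of all the Gaussian variables, $G$ is Lipschitz with constant $kR/\sqrt L=8/k$. The Gaussian concentration inequality $P(G>EG+x)\le\exp(-x^2/(2\operatorname{Lip}(G)^2))$ therefore gives

$$
P(G>\theta_1)\le e^{-k^2/8192}.
$$

On the event $\{G\le\theta_1\}$, use the above $e_j^\pm$ and put $e_0=\theta_1-G$. All equations then hold, and every decision variable lies in $[0,\Lambda]$, because $L\theta_1\le\Lambda$.

On the complementary event set $e_0$ and all $e_j^\pm$ equal to zero. This is allowed because these variables come after all noise coordinates. The resulting $\omega$ satisfies $E|\mathcal R(\omega)|^4\le k^C$. By the Cauchy–Schwarz inequality,

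$$
\|\mathcal R(\omega)\|^2\le k^CP(G>\theta_1)^{1/2}\le k^Ce^{-ck^2},
$$

which proves (b). $\square$
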